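# Optimal Rates for Piecewise Decision Rules in Two-Stage Data-Driven Distributionally Robust Optimization with Random Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Hanasusanto approximate two-stage distributionally robust problems with random recourse by piecewise decision rules, and show that the resulting copositive program bounds the out-of-sample cost from above. We determine how accurate such rules can be and make the guarantee two-sided. Suppose that $S_W$ of the $S$ uncertain parameters enter the recourse matrix. Under strict feasibility and boundedness conditions, $O(\varepsilon^{-\min\{S_W,S/2\}})$ possibly overlapping convex cells suffice for a piecewise linear rule that is $\varepsilon$-optimal in every scenario, and this exponent is sharp. A quasi-uniform Voronoi partition with $K$ cells attains the sharp mean error $O(K^{-2/S})$. Both rates persist when the copositive cones are replaced by polyhedral ones. We then derive a distribution-free guarantee whose statistical error, $O(\sqrt{\ln N/N})$ for $N$ samples, does not depend on $K$. In comparison, the best rate of the original model is $N^{-2/(S+4)}$, up to a logarithm.

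## 1 Introduction

In a two-stage problem, some decisions are fixed in advance and others respond to the uncertain parameters. Distributionally robust optimization (DRO) evaluates these decisions under the least favorable distribution in an ambiguity set. The problem has *random recourse* if the coefficients of the responding decisions are themselves uncertain. Even linear decision rules then give rise to nonconvex quadratic inequalities, which can be handled by copositive programming [18].

Fan and Hanasusanto [5] develop this approach for data-driven DRO. They divide the support into $K$ Voronoi cells, use a linear rule on each, and protect against errors in the cell probabilities and conditional second moments. Their Theorem 1 reformulates this approximation as a copositive program. Their Theorem 2 states that its value bounds the true cost of its solution with probability at least $1-\rho_1-C\rho_2$, where $C$ depends on the unknown distribution. Neither theorem bounds the distance to the true optimum. Moreover, the ambiguity set must grow with $K$, and the cells must be independent of the data.

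Accuracy results for decision rules mostly concern fixed recourse. In that case piecewise linear rules are exact (see [13] for a recent treatment), and overlapping linear rules are asymptotically optimal under mild conditions [2]. For uncertain constraint coefficients, the closest result we know is due to Rezaei, Wei and Han [14]. With strict feasibility, bounded decisions and Lipschitz data, they obtain the rate $K^{-1/S}$ for piecewise constant policies. The same rate holds for piecewise affine approximation of Lipschitz functions, while $K^{-2/S}$ is known for convex functions and their differences; see [20]. These approximation results do not apply here, because the optimal recourse can be discontinuous and have unbounded derivatives.

Our contributions are as follows.

1. We prove that $O(\varepsilon^{-\kappa})$ cells, with $\kappa=\min\{S_W,S/2\}$, give a rule that is $\varepsilon$-optimal in every scenario, and therefore under every ambiguity set. The exponent is sharp for all $1\le S_W\le S$ (Theorem 1 and Proposition 1).
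2. We show that arbitrary cells of diameter at most $h$ give mean error $O(h^2)$, with no nondegeneracy assumption (Theorem 2). For polyhedral supports, the feasibility of the rules in both theorems is certified by linear constraints.
3. We obtain a two-sided finite-sample guarantee (Theorem 3). Its confidence level contains no unknown constant, its radius is independent of $K$ and $S$, and the cells may depend on the data.
4. We determine the rate of the unmodified model of [5] up to a logarithm, and show that its constant $C$ cannot be made distribution-free (Theorem 4).

Guarantees of order $N^{-1/2}$ are known for other DRO models. Examples include $\chi^2$ balls [4], Wasserstein balls [7, 10], and loss-targeted ambiguity sets that cover fixed recourse [6]. They rely on boundedness, continuity or tail conditions on the loss, whereas our radius involves only $N$, the confidence level and the problem dimensions.

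We use several existing ideas. Primal and dual rules are paired in [8]. Piecewise McCormick relaxations [12] are applied to parametric programs in [17], and the bound $\varepsilon^{-S_W}$ is a simple consequence of that technique. The further step behind $\varepsilon^{-S/2}$ is to relax only near the graph of the primal-dual solution map. Our statistical argument combines offset symmetrization [11], the chi-bar-squared law [15], and counting arguments of the kind used for feasibility in [3, 9].

Section 2 analyzes the decision rules and Section 3 derives the finite-sample guarantee. Section 4 treats the model of [5], and Section 5 concludes.

### 1.1 Notation and terminology

We write $[n]=\{1,\dots,n\}$, $[t]^+=\max\{t,0\}$, and $\mathbf e$ for the all-ones vector. Diameters and unmarked norms are Euclidean. The matrix $W_I$ consists of the rows of $W$ indexed by $I$.

From now on, $C$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on the deterministic problem data, and not on $x,K,N,\varepsilon,h,\delta,\rho$ or the distribution.

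## 2 Two-stage DRO with Decision Rules

Let $\mathcal X\subseteq\mathbb R^{N_1}$, and let $\Xi\subset\mathbb R^S$ be compact and convex with nonempty interior. The recourse function is

$$Z(x,\xi)=\inf\{d(\xi)^\top y:\ y\in\mathbb R^{N_2},\ W(\xi)y\ge b(x,\xi)\}.\tag{1}$$

Here $d(\xi)$ and $W(\xi)\in\mathbb R^{L\times N_2}$ are affine in $\xi$, and $b$ is affine in each argument. For $\delta\in(0,1]$ and an ambiguity set $\mathcal P$, the DRO problem is

$$\inf_{x\in\mathcal X}\ c^\top x+\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-CVaR}_\delta[Z(x,\xi)],\tag{2}$$

where $\mathbb P\text{-CVaR}_\delta[Z]=\inf_\theta\{\theta+\delta^{-1}\mathbb E_{\mathbb P}[Z-\theta]^+\}$. This is the model of [5] with the constant coordinate of $\xi$ suppressed. Let $S_W$ be the number of coordinates of $\xi$ on which $W$ depends, and put

$$\kappa=\min\{S_W,\ S/2\}.$$

The accuracy results use the following condition. The confidence bound in Theorem 3(i) does not.

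**Assumption 1.** The set $\mathcal X$ is nonempty and compact, and there are $R,\sigma>0$ such that for all $x\in\mathcal X$ and $\xi\in\Xi$:

- (a) problem (1) has an optimal solution with $\|y\|_\infty\le R$;
- (b) some $y^0$ with $\|y^0\|_\infty\le R$ satisfies $W(\xi)y^0-b(x,\xi)\ge2\sigma\mathbf e$.

For compact $\mathcal X$, part (b) is weaker than complete recourse under linear decision rules [5, Definition 2]. Given (b), part (a) holds, for example, if the constraints include bounds on $y$.

We record three consequences, omitting arguments where they are clear. First, there is $h_0\in(0,1]$ such that on any subset of $\Xi$ of diameter at most $h_0$, a single $y^0$ from (b) has all slacks at least $\sigma$.

Second, optimal dual solutions $\pi\ge0$ are uniformly bounded, since
$$2\sigma\mathbf e^\top\pi\le\pi^\top(Wy^0-b)=d^\top y^0-Z\le C.$$

Third, for every $\xi$ there is an optimal primal-dual pair of the form

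$$y=W_I^\top(W_IW_I^\top)^{-1}b_I,\qquad \pi_{I'}=(W_{I'}W_{I'}^\top)^{-1}W_{I'}d,\qquad \pi_{[L]\setminus I'}=0,\tag{3}$$

where $I$ and $I'$ index linearly independent rows, and empty index sets give zero vectors. For $\pi$, take a basic optimal dual solution. For $y$, take the optimal solution of least Euclidean norm, and let $I$ be a row basis of its active constraints. By complementary slackness, all nearby points of $\{y:W_Iy=b_I\}$ are optimal. Hence $y$ is the least-norm point of this affine space, which is (3).

We enlarge $R$ so that all entries of these pairs lie in $[-R,R]$.

### 2.1 The decision rule framework

A *cell* is a nonempty compact convex subset of $\Xi$. Cells $\Xi_1,\dots,\Xi_K$ form a *cover* if their union is $\Xi$, and a *partition* if their interiors are also disjoint. A piecewise linear rule assigns an affine map $y_k$ to each cell. At a given $\xi$, any cell containing $\xi$ may be used.

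Let $\mathcal A(\Xi_k)$ be the convex cone generated by products of two affine functions that are nonnegative on $\Xi_k$. This is the cone of the reformulation-linearization technique [16]. If $\Xi_k$ is a polytope with $m$ inequalities, Farkas' lemma shows that $\mathcal A(\Xi_k)$ is polyhedral with $O(m^2)$ generators.

If $f$ and $g$ are affine with $|f|\le\alpha$ and $|g|\le\beta$ on $\Xi_k$, then

$$\alpha\beta\pm fg=\tfrac12(\alpha+f)(\beta\pm g)+\tfrac12(\alpha-f)(\beta\mp g)\in\mathcal A(\Xi_k).\tag{4}$$

**Definition 1.** Fix $x$. An affine rule $y_k$ is *certified* on $\Xi_k$ if every component of $Wy_k-b$ belongs to $\mathcal A(\Xi_k)$. Its *excess* is $d(\xi)^\top y_k(\xi)-Z(x,\xi)$.

A certified rule is feasible throughout its cell. All our results remain true for any larger convex cone of quadratics that are nonnegative on the cell. This includes the copositive cone and, for polyhedral cells, the semidefinite cone $\mathcal{IA}_1$ used in [5].

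The next lemma converts approximate optimality conditions into a certified rule.

**Lemma 1.** *Let Assumption 1 hold, fix $x\in\mathcal X$, and let $\Xi_k$ have diameter at most $h_0$. Suppose that $\eta\ge0$ and affine maps $y,\pi,s$ satisfy, on $\Xi_k$,*
$$\pi\ge0,\quad s\ge0,\quad\pi^\top s=0,\quad\|y\|_\infty,\|\pi\|_\infty\le2R,\quad\|W^\top\pi-d\|_\infty\le\eta.$$
*Suppose also that $\eta\pm(Wy-b-s)_\ell\in\mathcal A(\Xi_k)$ for all $\ell\in[L]$. Then there is a certified rule $y_k$ with $\|y_k\|_\infty\le2R$ and excess at most $C\eta$ on $\Xi_k$.*

*Proof.* Choose $y^0$ with slacks at least $\sigma$ on $\Xi_k$, and set $y_k=(\sigma y+\eta y^0)/(\sigma+\eta)$. Then
$$(\sigma+\eta)(Wy_k-b)=\sigma(Wy-b-s+\eta\mathbf e)+\sigma s+\eta(Wy^0-b-\sigma\mathbf e).$$
Every term on the right has its components in $\mathcal A(\Xi_k)$, so $y_k$ is certified.

Fix $\xi\in\Xi_k$ and an optimal $y^*$ with $\|y^*\|_\infty\le R$. The hypotheses give
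$$Z=d^\top y^*\ge\pi^\top Wy^*-C\eta\ge\pi^\top b-C\eta\ge\pi^\top(Wy-s)-C\eta\ge d^\top y-C\eta.$$
Since $\|y_k-y\|_\infty\le3R\eta/\sigma$, the excess bound follows. ∎

### 2.2 Adapted cells

We use the following covering bound [19, Chapter 5]. A semialgebraic set of dimension at most $S$, contained in a ball of radius $R'$ in $\mathbb R^n$, can be covered by $C'(1+(R'/\beta)^S)$ balls of radius $\beta$. The constant $C'$ depends only on $n$ and on the number and degrees of the defining polynomials.

**Theorem 1** (Uniform approximation). *Let Assumption 1 hold. For every $x\in\mathcal X$ and $\varepsilon\in(0,1]$, there is a cover with*
$$K\le C\varepsilon^{-\kappa}$$
*cells, each the intersection of $\Xi$ with a simplex, and there are certified rules with excess at most $\varepsilon$ throughout their cells. Consequently, for every $\mathcal P$ and $\delta$, restricting the recourse to piecewise linear rules with this many cells raises the value of (2) by at most $\varepsilon$.*

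*Proof.* **Step 1: covering the solutions by boxes.** Let $t>0$ be small. We construct boxes in $(\xi,y,\pi)$-space such that each $\xi\in\Xi$, together with some optimal pair, lies in one of them. On a box with center $(\bar\xi,\bar y,\bar\pi)$, let $\alpha$ bound the entries of $W(\xi)-W(\bar\xi)$, and let $\beta$ bound those of $y-\bar y$ and $\pi-\bar\pi$. We require that $\alpha\beta\le Ct$, that the $\xi$-diameter is at most $h_0$, and that $\|y\|_\infty,\|\pi\|_\infty\le2R$ on the box. There are two constructions.

In the first, use a grid of width $t$ in the $S_W$ coordinates that enter $W$, and a grid of small fixed width in the other coordinates of $\xi$. Let $(y,\pi)$ range over $[-R,R]^{N_2+L}$. This gives at most $Ct^{-S_W}$ boxes, with $\alpha\le Ct$ and $\beta=R$.

In the second, take the graphs of the finitely many rational maps (3). Restrict them to $\xi$ in a fixed cube containing $\Xi$ and to $(y,\pi)\in[-R,R]^{N_2+L}$. Their union is semialgebraic of dimension at most $S$. The number and degrees of its defining polynomials are bounded in terms of $S,N_2,L$. It can therefore be covered by at most $Ct^{-S/2}$ cubes of half-width $\sqrt t$ centered on it. Here $\alpha\le C\sqrt t$ and $\beta=\sqrt t$.

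The smaller family has at most $Ct^{-\kappa}$ boxes.

**Step 2: linearizing on a box.** Put $\bar W=W(\bar\xi)$ and $\eta=\max\{N_2,L\}\,\alpha\beta$. The maps
$$F_1=Wy-b-(W-\bar W)(y-\bar y),\qquad F_2=W^\top\pi-d-(W-\bar W)^\top(\pi-\bar\pi)$$
are jointly affine in $(\xi,y,\pi)$. On the box, the entries of the two subtracted products are at most $\eta$ in absolute value.

For $H\subseteq[L]$, let $P_H$ be the polytope of all $(\xi,y,\pi,s)$ such that $(\xi,y,\pi)$ is in the box and
$$\pi,s\ge0,\qquad s_H=0,\qquad\pi_{[L]\setminus H}=0,\qquad\|F_1-s\|_\infty\le\eta,\qquad\|F_2\|_\infty\le\eta.$$
An optimal pair in the box, together with its slack $s=Wy-b$, lies in $P_H$ for $H=\{\ell:\pi_\ell>0\}$. Thus the $\xi$-projections of these polytopes, taken over all boxes, cover $\Xi$.

**Step 3: interpolating.** The number of vertices of $P_H$ is bounded in terms of $S,N_2,L$. By Carathéodory's theorem, its $\xi$-projection is a union of boundedly many simplices, each spanned by affinely independent projections of vertices.

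On each simplex, interpolate $(y,\pi,s)$ affinely from the corresponding vertices. By convexity, the graph of the interpolant lies in $P_H$. Hence $\pi,s\ge0$, $\pi^\top s=0$ and $\|W^\top\pi-d\|_\infty\le2\eta$. If the simplex meets $\Xi$, call the intersection $\Xi_k$. Then
$$2\eta\pm(Wy-b-s)_\ell=\big(\eta\pm(F_1-s)_\ell\big)+\big(\eta\pm((W-\bar W)(y-\bar y))_\ell\big)\in\mathcal A(\Xi_k).$$
Indeed, the first bracket is affine and nonnegative, and (4) applies to the second.

Lemma 1 gives a certified rule with excess at most $Ct$. Each box contributes boundedly many cells, so choosing $t=\varepsilon/C$ proves the first claim. The second follows because CVaR is monotone and translation equivariant. ∎

### 2.3 Voronoi cells

The cells in Theorem 1 depend on $x$. We next consider cells that are chosen without reference to the problem, as in [5].

An *$h$-Voronoi partition* is generated by a maximal $h/2$-separated subset of $\Xi$. Its cells have diameter at most $h$. Each cell contains all points of $\Xi$ within $h/4$ of its generator, and hence, by convexity, a ball of radius $h/C$. Therefore $K\le Ch^{-S}$, or equivalently $h^2\le CK^{-2/S}$.

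**Theorem 2** (Mean approximation). *Let Assumption 1 hold. For every $x\in\mathcal X$ and $h\in(0,h_0]$, there is a Borel function $\Gamma_h:\Xi\to[0,Ch]$ with*
$$\int_\Xi\Gamma_h(\xi)\,\mathrm d\xi\le Ch^2$$
*and the following property. Every cell of diameter at most $h$ has a certified rule $y_k$ with $\|y_k\|_\infty\le2R$ and excess at most $\Gamma_h(\xi)$ at each point $\xi$ of the cell.*

*Proof.* **Step 1: regular points.** For each pair $(I,I')$, consider the rational maps $y,\pi$ in (3) and $s=Wy-b$. Let $U_{II'}\subseteq\mathbb R^S$ be the interior of the set on which they are defined and satisfy
$$\pi,s\ge0,\qquad\pi^\top s=0,\qquad W^\top\pi=d,\qquad\|y\|_\infty,\|\pi\|_\infty\le R.$$
A semialgebraic set differs from its interior by a null set, so the sets $U_{II'}$ cover almost all of $\Xi$. Assign each covered point to the first pair that covers it.

Call a covered point *regular* if $h\|\nabla\varphi\|\le|\varphi|$ there for every component $\varphi$ of its maps $y,\pi,s$. At regular points define
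$$\eta(\xi)=h^2\Big(1+\sum_j\|\nabla y_j(\xi)\|+\sum_\ell\|\nabla\pi_\ell(\xi)\|\Big),$$
and put $\eta(\xi)=h$ elsewhere. Then $h^2\le\eta\le Ch$.

**Step 2: integrating $\eta$.** Restrict a component $\varphi$ to a line parallel to a coordinate axis, on which it is defined and nonconstant. It is a quotient of polynomials of degree at most some $n_0$ that depends only on $N_2$. It takes each value at most $n_0$ times, so
$$\int_{\{|\varphi|\le R\}}|\varphi'|\le2Rn_0.$$
Moreover, $|\varphi'/\varphi|$ is at most $2n_0$ divided by the distance to the nearest complex zero or pole. There are at most $2n_0$ such points. Hence the set $\{\sqrt S\,h|\varphi'|>|\varphi|\}$ has length at most $8n_0^2\sqrt S\,h$.

If $h\|\nabla\varphi\|>|\varphi|$, then $\sqrt S\,h|\partial_j\varphi|>|\varphi|$ for some $j$. Apply Fubini's theorem in each coordinate direction, and sum over the finitely many functions $\varphi$. The nonregular points of $\Xi$ have volume at most $Ch$, and the gradients in the definition of $\eta$ have integral at most $C$. Thus $\int_\Xi\eta\le Ch^2$.

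**Step 3: constructing the rule.** Given a cell, choose $\xi_0$ in it such that $\eta(\xi_0)$ is at most twice the infimum of $\eta$ over the cell.

If $\xi_0$ is not regular, use a bounded optimal pair at $\xi_0$ and its slack as constant maps. The residuals are affine and bounded by $Ch$ on the cell. Lemma 1 applies with tolerance $Ch=C\eta(\xi_0)$.

If $\xi_0$ is regular, use the first-order Taylor polynomials $\tilde y,\tilde\pi,\tilde s$ at $\xi_0$. By regularity, each component differs on the cell from its value at $\xi_0$ by at most the modulus of that value. Hence $\tilde\pi,\tilde s\ge0$ and $\|\tilde y\|_\infty,\|\tilde\pi\|_\infty\le2R$. Components that vanish at $\xi_0$ vanish identically, so $\tilde\pi^\top\tilde s=0$.

The identities $Wy-b=s$ and $W^\top\pi=d$ hold near $\xi_0$. The constant and linear terms of the residuals therefore cancel, leaving
$$W\tilde y-b-\tilde s=(W-W(\xi_0))(\tilde y-y(\xi_0)),\qquad W^\top\tilde\pi-d=(W-W(\xi_0))^\top(\tilde\pi-\pi(\xi_0)).$$
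By (4), Lemma 1 again applies with tolerance $C\eta(\xi_0)$.

In both cases the excess at $\xi$ is at most $C\eta(\xi_0)\le2C\eta(\xi)$. Take $\Gamma_h=2C\eta$. ∎

### 2.4 Lower bounds

Let $1\le S_W\le S$ and $m=\min\{S_W,S-S_W\}$, so that $\kappa=m+(S_W-m)/2$. Put $b_j(\xi)=\xi_{S_W+j}$ for $j\le m$ and $b_j(\xi)=1$ for $m<j\le S_W$. Consider the instance with no first-stage decision given by

$$\Xi=[1,2]^S,\qquad Z(\xi)=\min\{\mathbf e^\top y:\ \xi_jy_j\ge b_j(\xi)\ \ \forall j\in[S_W]\}.\tag{5}$$

It satisfies Assumption 1.

**Proposition 1.** *In instance (5), consider any cover with $K$ cells and any affine rules that are feasible on their cells. Some rule has excess at least $K^{-1/\kappa}/C$ at a point of its cell. If the cover is a partition, the mean excess under the uniform distribution is also at least $K^{-1/\kappa}/C$.*

*Proof.* Consider a cell of volume $V>0$ whose rule $y$ has mean excess $\bar e$ on the cell. We show that $V\le C\bar e^{\,\kappa}$.

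By John's theorem, the cell contains an ellipsoid $E$ of volume at least $S^{-S}V$. The functions $e_j=y_j-b_j/\xi_j$ are nonnegative and sum to the excess. Each $\xi_je_j$ is a quadratic polynomial. After mapping $E$ affinely onto the unit ball, equivalence of norms on quadratic polynomials gives $0\le e_j\le C\bar e$ on $E$.

Let $(u,v)$ be the value of $(\xi_j,b_j)$ at the center of $E$, and let $(u\pm p,v\pm q)$ be its values at two opposite points of $E$. Since $y_j$ is affine, its second difference vanishes. Hence
$$\left|\frac{v+q}{u+p}+\frac{v-q}{u-p}-\frac{2v}{u}\right|=\frac{2|p(pv-qu)|}{u(u^2-p^2)}\le C\bar e.$$

For $j>m$ we have $v=1$ and $q=0$. The projection of $E$ onto coordinate $j$ thus has length at most $C\sqrt{\bar e}$.

For $j\le m$, the matrix $Q$ of the quadratic form $p(pv-qu)$ has $|\det Q|=u^2/4\ge1/4$. Write the centered projection of $E$ onto coordinates $(j,S_W+j)$ as the image of the unit disk under a matrix $T$. Then $\|T^\top QT\|\le C\bar e$. Taking determinants shows that this projection has area at most $C\bar e$.

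The ellipsoid lies in the product of these projections and the unit intervals of the unused coordinates. Thus $V\le C\bar e^{\,\kappa}$.

Some cell has volume at least $1/K$, which proves the first claim. For a partition with volumes $V_k$, the mean excess is at least $\sum_kV_k^{1+1/\kappa}/C\ge K^{-1/\kappa}/C$ by Jensen's inequality. ∎

Theorem 1 is therefore sharp for all $1\le S_W\le S$. The case $S_W=S$ shows that no convex partition improves on the order $K^{-2/S}$ of Theorem 2.

## 3 Out-of-Sample Performance Guarantees

Let $\hat\xi_1,\dots,\hat\xi_N$ be independent samples from a distribution $\mathbb P^\star$ on $\Xi$, with empirical distribution $\hat{\mathbb P}$. Define the true cost and the fully adaptive optimum by
$$J(x)=c^\top x+\mathbb P^\star\text{-CVaR}_\delta[Z(x,\xi)],\qquad J^{\rm opt}=\inf_{x\in\mathcal X}J(x).$$

### 3.1 Distributionally robust model

To benefit from Section 2, we need an ambiguity set that does not grow when the cells are refined. We use the Hellinger ball of all distributions $\mathbb P$ on $\Xi$ with $\int(\sqrt{\mathrm d\mathbb P}-\sqrt{\mathrm d\hat{\mathbb P}})^2\le r$.

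For such $\mathbb P$, a bounded function $\tau<\mu$ and $\omega\ge0$, the arithmetic-geometric mean inequality gives
$$\mathbb E_{\mathbb P}[\mu-\tau]+\mathbb E_{\hat{\mathbb P}}\big[\omega^2/(\mu-\tau)\big]\ge(2-r)\omega.$$
This is the usual dual bound for a divergence ball [1].

Given a cover, assign each sample to a cell $\Xi_{k(i)}$ containing it. The dual bound leads to the following conservative approximation of (2):

$$\begin{aligned}
\hat J=\inf\ \ &c^\top x+\theta+\frac1\delta\Big(\mu-(2-r)\omega+\frac1N\sum_{i\in[N]}u_i\Big)\\
\text{s.t.}\ \ &x\in\mathcal X,\quad\theta,\mu\in\mathbb R,\quad\omega\ge0,\quad\tau,u\in\mathbb R^N_+,\quad y_1,\dots,y_K\text{ affine},\\
&d(\hat\xi_i)^\top y_{k(i)}(\hat\xi_i)-\theta\le\tau_i\le\mu,\quad\omega^2\le u_i(\mu-\tau_i)\qquad\forall i\in[N],\\
&(Wy_k-b(x,\cdot))_\ell\in\mathcal A(\Xi_k)\qquad\forall\ell\in[L],\ k\in[K],\\
&\theta+\mu-d^\top y_k\in\mathcal A(\Xi_k)\qquad\forall k\in[K].
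\end{aligned}\tag{6}$$

For polyhedral cells and polyhedral $\mathcal X$, this is a second-order cone program. Its size is polynomial in $N$, $K$ and the descriptions of the problem and the cells.

We write $\hat x$ for an optimal first-stage decision. If the infimum is not attained, the statements below apply to near-optimal solutions with the optimality tolerance added.

### 3.2 Finite-sample guarantee

For $\rho\in(0,1)$, set

$$B=\max_{0\le j\le N_2}\binom Lj,\qquad r=\frac9N\Big(2N_1\ln(NB)+\ln\frac{N+1}{\rho}\Big).\tag{7}$$

The ball need not contain $\mathbb P^\star$. The next lemma shows that $\mathbb P^\star$ nevertheless satisfies the dual bound for the functions that we need.

**Lemma 2.** *With probability at least $1-\rho$, the inequality*
$$\mathbb E_{\mathbb P^\star}[g]+\mathbb E_{\hat{\mathbb P}}[1/g]\ge2-r$$
*holds simultaneously for all $g=\varphi(Z(x,\cdot))$ such that $Z(x,\cdot)<\infty$ on $\Xi$ and $\varphi:[-\infty,\infty]\to(0,\infty)$ is continuous and nonincreasing.*

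*Proof.* The argument is given in Appendix A. ∎

**Theorem 3** (Two-sided finite-sample guarantee). *Let $r$ be given by (7).*

*(i) With probability at least $1-\rho$, simultaneously for all covers and assignments, the objective value of every feasible point of (6) is at least $J(x)$. In particular, $J(\hat x)\le\hat J$.*

*Suppose in addition that Assumption 1 holds and $r\le1$.*

*(ii) Let $\mathbb P^\star$ have a density bounded by $\bar f$, and fix $h\in(0,h_0]$. With probability at least $1-2\rho$, every cover with cell diameters at most $h$ satisfies*
$$J^{\rm opt}\le J(\hat x)\le\hat J\le J^{\rm opt}+\frac C\delta\big(\bar fh^2+\sqrt r\big).$$
*For an $h$-Voronoi partition, $h^2$ may be replaced by $K^{-2/S}$.*

*(iii) Let $\mathbb P^\star$ be arbitrary. Take a fixed cover with diameters at most $h_0$, add the singletons $\{\hat\xi_i\}$, assign each sample to its singleton, and solve (6). For $\varepsilon\in(0,1]$, let $\hat y$ be the rule with at most $C\varepsilon^{-\kappa}$ cells that Theorem 1 provides for $\hat x$. With probability at least $1-2\rho$, for all such $\varepsilon$,*
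$$c^\top\hat x+\mathbb P^\star\text{-CVaR}_\delta\big[d(\xi)^\top\hat y(\xi)\big]\le\hat J+\varepsilon\le J^{\rm opt}+\varepsilon+\frac C\delta\sqrt r.$$

*Proof.* (i) Work on the event of Lemma 2, which does not involve the cover. For a feasible point, put $\psi=[Z(x,\cdot)-\theta]^+$. The constraints give $\psi\le\mu$ on $\Xi$ and $\psi(\hat\xi_i)\le\tau_i$. By the definition of CVaR, it suffices to show that

$$\mathbb E_{\mathbb P^\star}[\psi]\le\mu-(2-r)\omega+\frac1N\sum_iu_i.\tag{8}$$

This is immediate if $\omega=0$. If $\omega>0$, fix $\nu>0$ and apply Lemma 2 with
$$\varphi(z)=\big(\mu+\nu-\min\{\mu,[z-\theta]^+\}\big)/\omega.$$
Then $g=(\mu+\nu-\psi)/\omega$ and $\omega/g(\hat\xi_i)\le u_i$. Multiplying the inequality of the lemma by $\omega$ and letting $\nu\downarrow0$ gives (8).

(ii) Put $\bar z=2RN_2\max_\Xi\|d\|_\infty$. By Assumption 1 and linear programming duality, $|Z|\le\bar z$ and $Z$ is continuous in $x\in\mathcal X$. Hence there are $x^*\in\mathcal X$ and $\theta^*\in[-\bar z,\bar z]$ with
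$$J^{\rm opt}=c^\top x^*+\theta^*+\delta^{-1}\mathbb E_{\mathbb P^\star}[Z(x^*,\xi)-\theta^*]^+.$$

Take the rules of Theorem 2 for $x^*$, and set $f=[Z(x^*,\cdot)-\theta^*]^++\Gamma_h$. This function depends on neither the data nor the cover. Choose a positive constant $M$ with $2\bar z\le M\le C$ and $0\le f\le M$. Define
$$\tau_i=f(\hat\xi_i),\quad a=\frac1N\sum_i\tau_i,\quad\omega=M+\frac{M}{2\sqrt r},\quad\mu=a+\omega,\quad u_i=\frac{\omega^2}{\mu-\tau_i}.$$
By (4), $\bar z-d^\top y_k\in\mathcal A(\Xi_k)$. Since $\theta^*+\mu\ge\bar z$, these choices are feasible in (6).

Write $e_i=\tau_i-a$. Then $u_i=\omega+e_i+e_i^2/(\omega-e_i)$ and $N^{-1}\sum_ie_i^2\le M^2/4$. The bracket in the objective of (6) therefore equals
$$a+r\omega+\frac1N\sum_i\frac{e_i^2}{\omega-e_i}\le a+M(r+\sqrt r).$$
By Hoeffding's inequality, $a\le\mathbb E_{\mathbb P^\star}[f]+M\sqrt r$ with probability at least $1-\rho$. On this event,
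$$\hat J\le J^{\rm opt}+\delta^{-1}\big(\mathbb E_{\mathbb P^\star}[\Gamma_h]+3M\sqrt r\big).$$
Now use $\mathbb E_{\mathbb P^\star}[\Gamma_h]\le C\bar fh^2$ and intersect with the event in (i).

(iii) Repeat this construction with $\Gamma_h$ replaced by zero. Use the constant rules $y^0$ on the fixed cells and bounded optimal solutions on the singletons. This gives $\hat J\le J^{\rm opt}+3M\sqrt r/\delta$ with probability at least $1-\rho$. The remaining inequality follows from (i), because $d^\top\hat y\le Z(\hat x,\cdot)+\varepsilon$ everywhere on $\Xi$. ∎

Part (i) needs no recourse assumption. Like the statement of [5, Theorem 2], parts (i) and (ii) evaluate $\hat x$ with the second stage solved optimally. They make no claim about the out-of-sample cost of the rules fitted in (6).

Part (iii) supplies a guarantee for an explicit rule. For $\kappa>0$ and fixed $\delta,\rho$, a rule with $K$ cells has total error
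$$O\big(K^{-1/\kappa}+\sqrt{\ln N/N}\big)$$
under every distribution, even when $K$ is much larger than $N$.

## 4 Comparison with the Two-Layer Model

We recall the model of [5]. Fix a partition independently of the data, and let $\hat p_k$ be the empirical cell probabilities. Let $\Delta$ contain the probability vectors $p$ with $\sum_k(p_k-\hat p_k)^2/p_k\le\gamma$, where $0/0=0$.

Let $\mathcal P_k$ contain the distributions on $\Xi_k$ whose second-moment matrix of $(\xi,1)$ is within Frobenius distance $\epsilon_k$ of the conditional empirical one. For cells without samples, we allow all distributions on $\Xi_k$. The copositive program of [5] has value

$$J^{\rm PDR}=\inf\ c^\top x+\theta+\frac1\delta\sup_{p\in\Delta}\sum_kp_k\sup_{\mathbb P_k\in\mathcal P_k}\mathbb E_{\mathbb P_k}[\tau_k].$$

The infimum is over $x\in\mathcal X$, $\theta\in\mathbb R$, affine rules $y_k$ feasible on $\Xi_k$, and quadratics $\tau_k\ge[d^\top y_k-\theta]^+$ on $\Xi_k$. The prescribed radii are

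$$\gamma=\frac{K-1+2\sqrt{(K-1)\ln(1/\rho_2)}+2\ln(1/\rho_2)}{N},\qquad\epsilon_k=\frac{R_k^2\big(2+\sqrt{2\ln(K/\rho_1)}\big)}{\sqrt{N\hat p_k}},$$

where $R_k$ is bounded in terms of $\Xi$.

**Theorem 4** (Rate of the two-layer model). *Let $N\ge2$.*

*(i) Let Assumption 1 hold and let $\mathbb P^\star$ have a density bounded by $\bar f$. For an $h$-Voronoi partition with $h\le h_0$,*
$$\mathbb E[J^{\rm PDR}]\le J^{\rm opt}+C\big(h^2+\sqrt{K\ln(2K)/N}\big),$$
*where $C$ may also depend on $\delta,\bar f,\rho_1,\rho_2$. A suitable $h$ gives the rate $(\ln N/N)^{2/(S+4)}$.*

*(ii) Consider instance (5) with $S_W=S$, uniform $\mathbb P^\star$ and $\delta=1$. For every data-independent partition, every $\gamma\ge(K-1)/N$ and all $\epsilon_k\ge0$,*
$$\mathbb E[J^{\rm PDR}]\ge J^{\rm opt}+N^{-2/(S+4)}/C.$$

*(iii) For the prescribed $\gamma$ and $K=2$, there are an instance and a distribution such that, whatever the $\epsilon_k$,*
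$$\operatorname{Prob}\big(J^{\rm PDR}<J^{\rm opt}\big)\ge\frac1{20+15\ln(1/\rho_2)}.$$
*Hence the confidence level $1-\rho_1-C\rho_2$ cannot hold with an absolute constant $C$.*

*Proof.* (i) Take $x^*,\theta^*$ as in the proof of Theorem 3. The second-stage problem
$$\min\{\tau:\ \tau\ge0,\ \tau\ge d^\top y-\theta^*,\ Wy\ge b(x^*,\xi)\}$$
satisfies Assumption 1 and has value $\psi=[Z(x^*,\cdot)-\theta^*]^+$. Theorem 2 gives bounded feasible affine rules $(y_k,\tau_k)$ with $\psi\le\tau_k\le\psi+\Gamma_h$.

The constant construction in Step 3 of that proof works on every cell and has excess at most $Ch$. Its cost is constant here, so $\psi$ oscillates by at most $Ch$ on each cell. The same is then true of $\tau_k$. Each cell contains a ball of radius $h/C$, so $\|\nabla\tau_k\|\le C$.

The Cauchy–Schwarz inequality gives $\|p-\hat p\|_1\le\sqrt\gamma$ on $\Delta$. Also, the mean of any $\mathbb P_k\in\mathcal P_k$ is within $\epsilon_k$ of the conditional empirical mean. Thus
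$$\sum_kp_k\mathbb E_{\mathbb P_k}[\tau_k]\le\mathbb E_{\hat{\mathbb P}}[\psi+\Gamma_h]+C\sqrt\gamma+C\sum_{k:\hat p_k>0}\hat p_k\epsilon_k.$$
Take expectations and use $\sum_k\sqrt{\hat p_k}\le\sqrt K$. For the final claim, choose $h$ of order $(\ln N/N)^{1/(S+4)}$.

(ii) Here $Z(\xi)=\sum_j1/\xi_j$, whose Hessian has all eigenvalues at least $1/4$. We may ignore cells of volume zero. On each cell, let $Z+g$ be the infimum of all affine majorants of $Z$ on that cell. Then $g\ge0$ is independent of the data, and every feasible affine rule costs at least $Z+g$.

Let $V$ be the mean squared distance from $\xi$ to the centroid of its cell. Cubes of volume $1/(2K)$ around the centroids cover at most half of $\Xi$, so $V\ge K^{-2/S}/C$.

For $\xi,\xi'$ in one cell, concavity of $Z+g$ and strong convexity of $Z$ give
$$g\big((\xi+\xi')/2\big)\ge\|\xi-\xi'\|^2/32.$$
If these points are independent and uniform on the cell, the density of their midpoint is at most $2^S$ times the uniform density. Averaging over the cells yields $\mathbb E_{\mathbb P^\star}[g]\ge V/C$.

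Let $\phi$ equal the true conditional mean $\phi_k$ of $Z$ on each cell, and let $\hat\phi=\mathbb E_{\hat{\mathbb P}}[\phi]$. Set
$$t=\min\{1,\sqrt\gamma\}/S,\qquad p_k=\hat p_k\big(1+t(\phi_k-\hat\phi)\big).$$
Since $|\phi_k-\hat\phi|\le S/2$, we have $p_k\ge\hat p_k/2$ and $p\in\Delta$. Taking the conditional empirical distributions as the $\mathbb P_k$ gives
$$J^{\rm PDR}\ge\mathbb E_{\hat{\mathbb P}}[Z]+t\,\mathbb E_{\hat{\mathbb P}}[(\phi-\hat\phi)Z]+\tfrac12\mathbb E_{\hat{\mathbb P}}[g].$$

The middle term has expectation $t(1-1/N)\operatorname{Var}\phi$. Because $Z$ is $\sqrt S$-Lipschitz, $\operatorname{Var}\phi\ge\operatorname{Var}Z-SV$. Therefore
$$\mathbb E[J^{\rm PDR}]-J^{\rm opt}\ge\frac t2[\operatorname{Var}Z-SV]^++\frac VC\ge\frac{t+V}{C}.$$
For the last inequality, distinguish whether or not $SV\le\frac12\operatorname{Var}Z$.

If $K\le2N^{S/(S+4)}$, then $V\ge N^{-2/(S+4)}/C$. Otherwise $t\ge N^{-2/(S+4)}/S$.

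(iii) Take $\Xi=[0,1]$, $Z(\xi)=\min\{y:y\ge\xi\}$, $\delta=1$, and the cells $[0,\frac12]$ and $[\frac12,1]$. Put $a=N\gamma+2\le4+3\ln(1/\rho_2)$. Let $\mathbb P^\star$ place mass $q=1/(4Na)$ at $0$ and the rest at $1$.

Exactly one sample equals $0$ with probability $Nq(1-q)^{N-1}\ge1/(5a)$. On this event, every $p\in\Delta$ satisfies $\hat p_1^2/p_1\le\gamma+2\hat p_1$, and so $p_1\ge1/(Na)=4q$. The choice $\theta=0$ and $y_k=\tau_k=\xi$ then gives $J^{\rm PDR}\le1-2q<1-q=J^{\rm opt}$. ∎

The bracket in the objective of (6) is at least $N^{-1}\sum_i\tau_i$, since $u_i+\mu-\tau_i\ge2\omega$. In the setting of Theorem 4(ii), this gives
$$\mathbb E[\hat J]\ge J^{\rm opt}+\mathbb E_{\mathbb P^\star}[g]\ge J^{\rm opt}+K^{-2/S}/C.$$
Thus the approximation term in Theorem 3(ii) is necessary for data-independent partitions.

## 5 Conclusion

We identified the optimal approximation rates of piecewise linear rules under random recourse and showed that polyhedral feasibility certificates attain them. Combined with a radius that is independent of the cells, these rates give a two-sided guarantee relative to the fully adaptive optimum. Its statistical term is within a factor $\sqrt{\ln N}$ of the order needed to estimate a single mean.

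The results concern rates, and we have not tested the method numerically. The approximation constants can be exponential in the problem dimensions, and for small $K$ the radius (7) can exceed the radius $\gamma$ of [5]. Two questions remain open: whether Theorem 1 holds with nonoverlapping convex cells, and what the optimal rates are without strict feasibility.

## Appendix A: Proof of Lemma 2

We use the following classical fact [15, Chapter 2]. Let $G$ be standard normal in $\mathbb R^N$, and let $\Pi_{\mathcal M}$ be the projection onto $\mathcal M=\{v:v_1\le\dots\le v_N\}$. Then $\|\Pi_{\mathcal M}G\|^2$ is a mixture of $\chi^2_j$ distributions whose weights satisfy
$$\sum_jw_jz^j=z(z+1)\cdots(z+N-1)/N!.$$
Since $\mathbb E\exp(3\chi_j^2/8)=2^j$, it follows that

$$\mathbb E\exp\big(\tfrac38\|\Pi_{\mathcal M}G\|^2\big)=N+1.\tag{9}$$

**Counting orderings.** Consider only those $x$ with $Z(x,\cdot)<\infty$ on $\Xi$. For fixed $\xi$, the dual feasible set of (1) is independent of $x$ and has at most $B$ vertices. Hence $Z(\cdot,\xi)$ is either identically $-\infty$ on these $x$ or a maximum of at most $B$ affine functions.

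The ordering of $Z(x,\hat\xi_1),\dots,Z(x,\hat\xi_N)$ is thus determined by the signs of at most $m=\binom{NB}2$ affine functions of $x$. The standard bound on the number of faces of a hyperplane arrangement gives at most
$$\sum_{j=0}^{N_1}2^j\binom mj\le(2m+1)^{N_1}\le(NB)^{2N_1}$$
sign vectors, and hence at most that many orderings.

All suprema below are measurable. By continuity in $x$ and dominated convergence, they can be restricted to countable dense sets of decisions $x$ and functions $\varphi$.

**Symmetrization.** Let
$$\Phi=N\sup_g\big(2-\mathbb E_{\mathbb P^\star}[g]-\mathbb E_{\hat{\mathbb P}}[1/g]\big).$$
For each $g$, put $v=(g-1)/(g+1)$. Since $(1+g)^2\ge4g$, we have $(1+v)^2\le g$ and $(1-v)^2\le1/g$. Therefore
$$\Phi\le N\sup_v\big(\mathbb E_{\hat{\mathbb P}}[2v-v^2]-\mathbb E_{\mathbb P^\star}[2v+v^2]\big).$$

Let $\xi_1',\dots,\xi_N'$ be an independent copy of the sample, and put $\lambda=3/(8\pi)$, where $\pi$ now denotes the usual constant. By Jensen's inequality,
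$$\mathbb Ee^{\lambda\Phi}\le\mathbb E\exp\Big(\lambda\sup_v\sum_i\big[2(v(\hat\xi_i)-v(\xi'_i))-v(\hat\xi_i)^2-v(\xi'_i)^2\big]\Big).$$
Exchanging $\hat\xi_i$ and $\xi_i'$ preserves the joint law. We may thus multiply the differences by independent uniform signs $\varsigma_i$. Splitting the supremum into two identically distributed parts and applying the Cauchy–Schwarz inequality gives
$$\mathbb Ee^{\lambda\Phi}\le\mathbb E\exp\Big(2\lambda\sup_v\sum_i\big[2\varsigma_iv(\hat\xi_i)-v(\hat\xi_i)^2\big]\Big).$$

**Gaussian comparison.** Condition on the sample. Each $v$ is a monotone function of some $Z(x,\cdot)$. The vectors $(v(\hat\xi_i))_i$ therefore lie in a union of at most $(NB)^{2N_1}$ coordinate permutations of $\mathcal M$. For one such cone,
$$\sup_{w\in\mathcal M}\big(2\varsigma^\top w-\|w\|^2\big)=\|\Pi_{\mathcal M}\varsigma\|^2.$$
This function of $\varsigma$ is convex and positively homogeneous of degree two.

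Realize $\varsigma$ as the sign vector of $G$, so that $\varsigma=\sqrt{\pi/2}\,\mathbb E[G\mid\varsigma]$. Jensen's inequality and (9) give
$$\mathbb E\exp\big(2\lambda\|\Pi_{\mathcal M}\varsigma\|^2\big)\le\mathbb E\exp\big(\pi\lambda\|\Pi_{\mathcal M}G\|^2\big)=N+1.$$

Summing over the cones yields $\mathbb Ee^{\lambda\Phi}\le(N+1)(NB)^{2N_1}$. Since $9\lambda>1$, Markov's inequality and (7) give $\operatorname{Prob}(\Phi>Nr)\le\rho$, as required. ∎
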